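# A SHORT FINITE-DIMENSIONAL PROOF OF THE LEWIS–RALPH DUALITY THEOREM AND THE CLARKE–LEDYAEV INEQUALITY IN $\mathbb{R}^m$

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Mean value inequality, Fenchel duality, sandwich theorem, Kakutani's theorem.

## 1. INTRODUCTION

This note gives one short argument for the two results below, which Lewis and Ralph [3] showed to be equivalent. Throughout, $\partial$ is the Clarke derivative [1], an asterisk denotes the Fenchel conjugate, and $B$ is the closed unit ball of $\mathbb{R}^m$.

**THEOREM 1** (Clarke and Ledyaev [2, corollary 4.1]). Suppose that $X,Y\subset\mathbb{R}^m$ are nonempty, compact and convex, and that the real function $f$ is Lipschitz on a neighbourhood of $Z=\operatorname{conv}(X\cup Y)$. Then some $z\in Z$ and $\zeta\in\partial f(z)$ satisfy

$$\langle\zeta,y-x\rangle\ge\min_Y f-\max_X f\qquad\text{for all }x\in X,\ y\in Y.$$

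**THEOREM 2** (Lewis and Ralph [3, theorem 2]). Suppose that $C\subset\mathbb{R}^m$ is nonempty, compact and convex, and that the real function $\theta$ is Lipschitz on a neighbourhood of $C$. Suppose also that $\phi,\psi:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ are closed proper convex functions whose domains lie in $C$, and that $\phi\ge\theta\ge-\psi$ on $C$. Then some $c\in C$ and $\xi\in\partial\theta(c)$ satisfy

$$\phi^*(\xi)+\psi^*(-\xi)\le0. \tag{1}$$

The original route to theorem 2 has three stages. The functions $\phi$ and $\psi$ are regularized, the problem is lifted to a pair of sets in $\mathbb{R}^{m+1}$, and theorem 1 is applied. The last stage rests on the control-theoretic fixed point argument of [2].

The simplest earlier proof known to us, and the closest to ours, is that of Borwein and Fitzpatrick [4], which we outline from memory. When $\theta$, $\phi^*$ and $\psi^*$ are continuously differentiable, the Arzelà–Ascoli and Schauder theorems provide a path in $C$ solving

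$$z(t)=\int_0^t\nabla\phi^*\bigl(\nabla\theta(z(s))\bigr)\,ds+\int_t^1\nabla\psi^*\bigl(-\nabla\theta(z(s))\bigr)\,ds. \tag{2}$$

The chain rule, Fenchel's equality and Jensen's inequality show that (1) holds on average along this path. The general case then requires approximating the data so that all three functions become smooth, and removing the approximations afterwards.

We borrow from [4] the shape of the path and the idea of averaging along it. What we change is the fixed point problem. Our path is a polygon, and each edge $[u,v]$ carries an unknown slope $\xi$ of its own, subject to

$$\langle\xi,v-u\rangle=\theta(v)-\theta(u).$$

This condition is linear in $\xi$ and survives limits, so it suits Kakutani's theorem. It also telescopes exactly, so we need no chain rule and have no discretization error to estimate. As a result the proof works directly on the given nonsmooth data. It uses no function space, no integration, no regularization and no lifting. The only limit taken at the end is that of a bounded sequence of vectors.

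The proof is in section 2. Other multidirectional inequalities have purely variational proofs: see [5] for a point and a set, and [6] for a bound on $\inf_Y\langle\zeta,\cdot\rangle-\inf_X\langle\zeta,\cdot\rangle$. Theorem 1 bounds $\inf_Y\langle\zeta,\cdot\rangle-\sup_X\langle\zeta,\cdot\rangle$ instead. We show in section 3 that it quickly implies Brouwer's theorem, which explains why a fixed point theorem remains in our proof. Section 4 recovers the results of [3] for unbounded sets.

## 2. THE PROOF OF THEOREM 1 AND THEOREM 2

We use three textbook facts. In the first two, $\theta$ has Lipschitz constant $L$ on a neighbourhood of a convex set $C\subset\mathbb{R}^m$.

**(A)** [1, propositions 2.1.2 and 2.1.5]. For $z\in C$, the set $\partial\theta(z)$ is a nonempty compact convex subset of $LB$. For each $\varepsilon>0$ we have $\partial\theta(z')\subset\partial\theta(z)+\varepsilon B$ for all $z'$ near $z$.

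**(B)** *The ordinary mean value theorem* (Lebourg) [1, theorem 2.3.7]. For $u,v\in C$ there are $z\in[u,v]$ and $\xi\in\partial\theta(z)$ with $\langle\xi,v-u\rangle=\theta(v)-\theta(u)$.

**(C)** *Kakutani's theorem* [7]. Let $K$ be a nonempty compact convex subset of a Euclidean space. If $\Gamma$ maps points of $K$ to nonempty convex subsets of $K$ and has closed graph, then $p\in\Gamma(p)$ for some $p\in K$.

The notation is lightest if we merge $\phi$ and $\psi$ into one function of two variables. Both theorems are then special cases of the following statement.

**THEOREM 3.** Suppose that $C\subset\mathbb{R}^m$ is nonempty, compact and convex, that $\theta$ is Lipschitz on a neighbourhood of $C$, and that $F:C\times C\to\mathbb{R}\cup\{+\infty\}$ is lower semicontinuous, proper and convex. If

$$\theta(x)-\theta(y)\le F(x,y)\qquad\text{for all }x,y\in C,$$

then some $c\in C$ and $\xi\in\partial\theta(c)$ satisfy

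$$\langle\xi,x-y\rangle\le F(x,y)\qquad\text{for all }x,y\in C. \tag{3}$$

*Proof.* Let $L$ be a Lipschitz constant for $\theta$ near $C$. For $u,v\in C$, let $D(u,v)\subset LB$ be the closed convex hull of $\bigcup_{z\in[u,v]}\partial\theta(z)$. Given $\varepsilon>0$, fact (A) shows that the closed convex set $D(u,v)+\varepsilon B$ contains $\partial\theta(z)$ for all $z$ in a neighbourhood of $[u,v]$. It therefore contains $D(u',v')$ for all $(u',v')$ near $(u,v)$. Hence $D$ has closed graph.

Fix an integer $n\ge1$. A point $p=(x_k,y_k,\xi_k)_{k=1}^n$ of $K=(C\times C\times LB)^n$ determines a polygon in $C$ with vertices

$$z_k=\frac{x_1+\dots+x_k+y_{k+1}+\dots+y_n}{n}\qquad(k=0,\dots,n).$$

Thus $z_k-z_{k-1}=(x_k-y_k)/n$, and $(z_n,z_0)$ is the average of the pairs $(x_k,y_k)$. Let $\Gamma(p)$ consist of those $(x_k',y_k',\xi_k')_{k=1}^n\in K$ such that, for each $k$,

$$(x_k',y_k')\ \text{ maximizes }\ \langle\xi_k,x-y\rangle-F(x,y)\ \text{ over }C\times C, \tag{4}$$

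$$\xi_k'\in D(z_{k-1},z_k)\quad\text{and}\quad\langle\xi_k',z_k-z_{k-1}\rangle=\theta(z_k)-\theta(z_{k-1}). \tag{5}$$

The function in (4) is concave, upper semicontinuous and somewhere finite, so it attains a finite maximum on a convex set. The solutions of (5) also form a convex set, which is nonempty by (B). Both conditions are preserved under limits in $K\times K$: (4) because $F$ is lower semicontinuous, and (5) because $D$ has closed graph and $\theta$ is continuous. So (C) gives a point $p\in\Gamma(p)$.

At this point, by (5) and the convexity of $F$,

$$\begin{aligned}\frac1n\sum_{k=1}^n\bigl[\langle\xi_k,x_k-y_k\rangle-F(x_k,y_k)\bigr]&=\theta(z_n)-\theta(z_0)-\frac1n\sum_{k=1}^nF(x_k,y_k)\\&\le\theta(z_n)-\theta(z_0)-F(z_n,z_0)\le0.\end{aligned}$$

One of the brackets is therefore nonpositive. By (4), the corresponding $\xi_k$ satisfies (3).

For every $n$ we have thus found points $u^n,v^n\in C$ with $\|u^n-v^n\|\le(\operatorname{diam}C)/n$, and a vector $\xi^n\in D(u^n,v^n)$ satisfying (3). A subsequence of $(u^n,v^n,\xi^n)$ converges to some $(c,c,\xi)$ with $c\in C$. Then $\xi$ satisfies (3), and $\xi\in D(c,c)=\partial\theta(c)$. ■

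*Proof of theorem 2.* Take $F(x,y)=\phi(x)+\psi(y)$ in theorem 3. Since both domains lie in $C$, the supremum of $\langle\xi,x-y\rangle-F(x,y)$ over $C\times C$ is $\phi^*(\xi)+\psi^*(-\xi)$. So (3) is (1). ■

*Proof of theorem 1.* In theorem 3 take $C=Z$ and $\theta=f$, and let $F$ equal $\max_Xf-\min_Yf$ on $X\times Y$ and $+\infty$ elsewhere. ■

## 3. THE EQUIVALENCE WITH BROUWER'S THEOREM

The only topological tool used above is (C), a standard consequence of Brouwer's theorem. We now argue in the opposite direction. The test function below is bounded above on one subspace and below on a complementary one, a configuration familiar from saddle point theorems in critical point theory [8].

**PROPOSITION 4.** Theorem 1, for smooth functions on $\mathbb{R}^{2m}$, implies that every continuous map $T:B\to B$ has a fixed point.

*Proof.* Fix $\varepsilon>0$, and let $P$ be the nearest point projection onto $B$. Mollifying the uniformly continuous map $T\circ P$ gives a smooth map $S:\mathbb{R}^m\to B$ with $\|S(u)-T(Pu)\|\le\varepsilon$ for all $u$. Put $r=1/(4\varepsilon)$ and

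$$f(u,v)=\langle u-S(u),v\rangle,\qquad X=\{(w,-w)\mid w\in rB\},\qquad Y=\{(w,w)\mid w\in rB\}.$$

Since $-f(w,-w)=f(w,w)\ge\|w\|^2-\|w\|\ge-1/4$, we have $\min_Yf-\max_Xf\ge-1/2$.

Let $z=(u,v)$ be the point supplied by theorem 1. The second component of $\zeta=\nabla f(z)$ is $u-S(u)$. Taking $y=(w,w)$ and $x=(w,-w)$ gives

$$2\langle u-S(u),w\rangle\ge-1/2\qquad\text{for all }w\in rB,$$

so $\|u-S(u)\|\le\varepsilon$. As $P$ is nonexpansive and fixes each point of $B$,

$$\|Pu-T(Pu)\|\le\|u-T(Pu)\|\le2\varepsilon.$$

Since $\varepsilon$ was arbitrary, the minimum of $\|b-T(b)\|$ over the compact set $B$ is zero. ■

Theorem 2 yields theorem 1 by an elementary substitution [3, section 2]. Any proof of either result in all dimensions is therefore, with these few extra lines, a proof of Brouwer's theorem.

## 4. AN EXTENSION

A closed proper convex function is *cofinite* when its conjugate is finite everywhere. Theorems 7 and 8 of [3] allow $C$ to be unbounded when $\phi$ and $\psi$ are cofinite, each under a further hypothesis. Both are contained in the next statement. We truncate as in [3], but again need no regularization. For other noncompact versions, see Lewis and Lucchetti [9].

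**THEOREM 5.** Suppose that $C\subset\mathbb{R}^m$ is nonempty, closed and convex, and that $\theta$ is locally Lipschitz on a neighbourhood of $C$. Let $\phi$ and $\psi$ be cofinite convex functions whose domains lie in $C$, with $\phi\ge\theta\ge-\psi$ on $C$. Assume that either

(i) $\theta$ is globally Lipschitz on a neighbourhood of $C$, or

(ii) $0\in\operatorname{int}(\operatorname{dom}\phi-\operatorname{dom}\psi)$.

Then (1) holds for some $c\in C$ and $\xi\in\partial\theta(c)$.

*Proof.* For each large integer $k$, the ball $kB$ meets both domains, and $\theta$ is Lipschitz on a neighbourhood of the compact set $C\cap kB$. Theorem 3 on this set gives $c^k\in C$ and $\xi^k\in\partial\theta(c^k)$ with

$$\langle\xi^k,x-y\rangle\le\phi(x)+\psi(y)\qquad\text{for all }x,y\in kB. \tag{6}$$

(If $x$ or $y$ lies outside $C$, the right-hand side is $+\infty$.)

The sequence $(\xi^k)$ is bounded. In case (i) this follows from (A). In case (ii), let $e_1,\dots,e_m$ be the standard basis. For some $\varepsilon>0$, each of the $2m$ vectors $\pm\varepsilon e_i$ can be written as $x-y$ with $x\in\operatorname{dom}\phi$ and $y\in\operatorname{dom}\psi$. For large $k$, (6) applies to these $2m$ fixed pairs and bounds every coordinate of $\xi^k$.

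The subdifferential of a finite convex function is nonempty everywhere and bounded on bounded sets [10, theorem 24.7]. We may thus choose bounded sequences $x^k\in\partial\phi^*(\xi^k)$ and $y^k\in\partial\psi^*(-\xi^k)$. For large $k$ both points lie in $kB$, and Fenchel's equality [10, theorem 23.5] together with (6) gives

$$\phi^*(\xi^k)+\psi^*(-\xi^k)=\langle\xi^k,x^k-y^k\rangle-\phi(x^k)-\psi(y^k)\le0.\qquad■$$

## REFERENCES

1. CLARKE F. H., *Optimization and Nonsmooth Analysis*. Wiley, New York (1983).
2. CLARKE F. H. & LEDYAEV YU. S., Mean value inequalities, *Proc. Am. Math. Soc.* **122**, 1075–1083 (1994).
3. LEWIS A. S. & RALPH D., A nonlinear duality result equivalent to the Clarke–Ledyaev mean value inequality, *Nonlinear Analysis* **26**, 343–350 (1996).
4. BORWEIN J. M. & FITZPATRICK S. P., Duality inequalities and sandwiched functions, *Nonlinear Analysis* **46**, 365–380 (2001).
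5. HAMAMDJIEV M., IVANOV M. & ZLATEVA N., A primal approach to the Clarke–Ledyaev inequality, arXiv:2412.15640 (2024).
6. HAMAMDJIEV M. & IVANOV M., New multidirectional mean value inequality, *J. Convex Analysis* **25**, 1279–1290 (2018).
7. KAKUTANI S., A generalization of Brouwer's fixed point theorem, *Duke Math. J.* **8**, 457–459 (1941).
8. RABINOWITZ P. H., *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. American Mathematical Society, Providence, RI (1986).
9. LEWIS A. S. & LUCCHETTI R. E., Nonsmooth duality, sandwich, and squeeze theorems, *SIAM J. Control Optim.* **38**, 613–626 (2000).
10. ROCKAFELLAR R. T., *Convex Analysis*. Princeton University Press, Princeton, NJ (1970).
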